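# The Exact Worst-Case Error of Tracking Arbitrary References with a Norm-Bounded Transition Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In the matrix optimization problem over an uncertain linear system (MOPUL), a transition matrix and controls are chosen so that the trajectory follows given references. We determine the worst-case optimal error when the references are arbitrary vectors in the unit ball, the matrix has norm at most $\beta$, and the controls have norm at most $\delta$. With asymptotically at least as many states as stages, the error per stage tends to the distance from $(1,0)$ to a conic region with eccentricity $\beta$ and semi-latus rectum $\delta$. An amplified shift attains this value, and no $\beta$-Lipschitz nonlinear system improves it in any dimension. Without controls and for $\beta>1$, the value is $1/\beta$, and one state per stage is asymptotically necessary to reach it. For $\beta\ge6$, the uncontrolled worst-case cumulative error with $n$ states and $N$ stages is $N-(1-1/\beta)\min\{n,N\}+o(N)$.

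## 1 Introduction

Xu, Fang and Xing [1] proposed to treat the transition matrix of a linear system as a decision variable in tracking problems. We study their model (MOPUL1) with identity input and output matrices and with norm constraints:

$$
\begin{aligned}
v^*(r):=\min_{A,U}\ \ &\sum_{t=1}^N\|x_t-r_t\|\\
\text{s.t.}\ \ &x_t=Ax_{t-1}+u_{t-1},\quad t=1,\dots,N,\\
&\|A\|\le\beta,\quad\|u_t\|\le\delta,\quad t=0,\dots,N-1,
\end{aligned}\tag{T-MOPUL}
$$

where $A\in\mathbb R^{n\times n}$ and $U=(u_0,\dots,u_{N-1})$ are decision variables. The initial state $x_0=r_0$ is a given unit vector, the references $r_1,\dots,r_N$ lie in the unit ball, $\beta\ge0$, and $0\le\delta\le1$.

The analysis in [1] bounds the ratio between this optimal value and that of a semidefinite programming (SDP) approximation. Its absolute error estimate [1, Theorem 3.4] assumes that some admissible trajectory is already close to the references. We ask how close a trajectory can be guaranteed to come when nothing is assumed about them. This measures what is gained by the freedom to choose $A$.

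Several earlier results are related. Linear recurrent networks can reproduce a finite time series exactly if they have enough states and the norm of the transition matrix is unrestricted [2]. Multiples of the backward shift have dense orbits [3], and Christensen, Hasannasab and Steidl [4] use them to approximate prescribed sequences by *sub*orbits, so that the system may wait between targets. Amplifying delay lines also occur in the study of memory in noisy networks [5]. Convex upper bounds on the trajectory error for given data are developed in [6]. The shift used below comes from [3, 4]. To our knowledge, the optimal trade-off among norm, control, dimension and error has not been determined before.

The first contribution of this paper is the exact worst-case error per stage when $n\ge(1-o(1))N$ (Theorem 3.4). In slightly larger dimension, the attainable stagewise errors of every instance are described exactly by an SDP (Theorem 3.1).

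The second contribution concerns nonlinear systems, which were suggested as an extension in [1]. Our lower bound holds for every $\beta$-Lipschitz map on every Hilbert space (Theorem 3.3). Thus linear dynamics are worst-case optimal in this larger class.

The third contribution concerns systems with fewer states than stages and no controls. The dimension requirement is sharp for every $\beta>1$, and for $\beta\ge6$ we obtain the error for every ratio $n/N$ (Theorem 4.1).

Section 2 defines the worst-case error. Sections 3 and 4 treat large and small state dimensions, respectively, and Section 5 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for coordinate vectors, and $a_+=\max\{a,0\}$. For $d\le n$, the space $\mathbb R^d$ is identified with the first $d$ coordinates of $\mathbb R^n$. The error at stage $t$ is $s_t=\|x_t-r_t\|$. Limits are taken as $N\to\infty$ with $\beta,\delta$ fixed and $n/N\to\alpha\in(0,\infty]$.

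## 2 Worst-case tracking error

**Definition 2.1.** The *worst-case error per stage* is $W_{n,N}(\beta,\delta):=\sup_r v^*(r)/N$, where the supremum is over all admissible $r_0,\dots,r_N$.

**Definition 2.2.** For $\beta,\delta\ge0$, let

$$
\mathcal C(\beta,\delta):=\left\{(c,h)\in\mathbb R\times\mathbb R_+\ \middle|\ \sqrt{c^2+h^2}\le\beta h+\delta\right\},\qquad E(\beta,\delta):=\operatorname{dist}\big((1,0),\mathcal C(\beta,\delta)\big).
$$

The set $\mathcal C(\beta,\delta)$ is closed, convex and contains the origin, so $E\le1$. For $\delta>0$, its curved boundary is an ellipse, a parabola or a hyperbola according as $\beta<1$, $\beta=1$ or $\beta>1$. By compactness, $E$ is right-continuous in $\delta$. Two special values are

$$
E(0,\delta)=1-\delta,\qquad E(\beta,0)=\min\{1,1/\beta\}.
$$

In the proofs, $c$ is the component of the state along the current reference. The quantity $h$ is the size of the component reserved for later references.

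## 3 Tracking with sufficiently many states

Put $n(N):=N+1+\lfloor\sqrt{N+1}\rfloor$. The experiments in [1] use $N=30$ and $n=100$, whereas $n(30)=36$.

### 3.1 Exact semidefinite reformulation

Describing a bounded operator through Gram matrices is standard in performance estimation [7]. To control the dimension, we combine this description with an extreme point argument in the style of Pataki [8].

**Lemma 3.1.** *Let $v_i,w_i$, $i=1,\dots,q$, be vectors in a Euclidean space, and let $n\ge q+\lfloor\sqrt q\rfloor$. Suppose that $v_1',\dots,v_q'\in\mathbb R^n$ have the same Gram matrix as the $v_i$. Then there exist $w_1',\dots,w_q'\in\mathbb R^n$ with the same Gram matrix as the $w_i$ and with $\|v_i'-w_i'\|=\|v_i-w_i\|$ for all $i$.*

*Proof.* After enlarging the space if necessary, write $v_i=V_1\hat v_i$ and $w_i=V_2\hat w_i$ with linear isometries $V_1,V_2$ defined on $\mathbb R^q$. The compact convex set

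$$
\{Z\in\mathbb R^{q\times q}\mid \|Z\|\le1,\ \hat v_i^{\mathrm T}Z\hat w_i=\langle v_i,w_i\rangle,\ i=1,\dots,q\}
$$

contains $V_1^{\mathrm T}V_2$. Take an extreme point $Z$, and let $k$ be the number of its singular values below 1. If $k^2>q$, some nonzero perturbation of the corresponding $k\times k$ block preserves all $q$ equations. Small multiples of both signs also preserve $\|Z\|\le1$, contradicting extremality. Hence $k\le\lfloor\sqrt q\rfloor$.

Completing each of these singular values to a $2\times2$ rotation makes $Z$ the leading block of an orthogonal $n\times n$ matrix $\hat Z$. Choose an orthogonal $\Omega$ with $v_i'=\Omega(\hat v_i,0)$, and set $w_i'=\Omega\hat Z(\hat w_i,0)$. ∎

**Theorem 3.1.** *Let $n\ge n(N)$ and $\epsilon_1,\dots,\epsilon_N\ge0$. The following statements are equivalent.*

(i) *Some feasible solution of (T-MOPUL) has $s_t\le\epsilon_t$ for all $t$.*

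(ii) *Statement (i) holds after $\mathbb R^n$ is replaced by some Euclidean space containing it.*

(iii) *There is a matrix $\Gamma\succeq0$, indexed by the symbols $r_0,\dots,r_N,x_1,\dots,x_N,z_1,\dots,z_N$ with $x_0:=r_0$, such that*

$$
\begin{aligned}
&\Gamma(r_s,r_t)=\langle r_s,r_t\rangle,&&s,t=0,\dots,N,\\
&\Gamma(x_t,x_t)-2\Gamma(x_t,r_t)+\Gamma(r_t,r_t)\le\epsilon_t^2,&&t=1,\dots,N,\\
&\Gamma(x_t,x_t)-2\Gamma(x_t,z_t)+\Gamma(z_t,z_t)\le\delta^2,&&t=1,\dots,N,\\
&[\Gamma(z_s,z_t)]_{s,t=1}^N\preceq\beta^2[\Gamma(x_{s-1},x_{t-1})]_{s,t=1}^N.
\end{aligned}
$$

*Proof.* Clearly (i) implies (ii). Taking the Gram matrix with $z_t=Ax_{t-1}$ shows that (ii) implies (iii).

Assume (iii), and realize $\Gamma$ by vectors. Apply Lemma 3.1 to the pairs $(r_t,x_t)$, $0\le t\le N$, with the given references as the $v_i'$. This gives $x_t'\in\mathbb R^n$ with $x_0'=r_0$ and $\|x_t'-r_t\|\le\epsilon_t$. Apply it again to the pairs $(x_t,z_t)$ to obtain $z_t'\in\mathbb R^n$ with $\|x_t'-z_t'\|\le\delta$.

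By the matrix inequality, $x_{t-1}'\mapsto z_t'$ defines a linear map of norm at most $\beta$ on the span of $x_0',\dots,x_{N-1}'$. Extend it by zero on the orthogonal complement, and put $u_{t-1}=x_t'-z_t'$. ∎

**Remark 3.1.** The constraints are linear in $\Gamma$ and the $\epsilon_t^2$. Therefore minimizing $\sum_ts_t^2$ or $\max_ts_t$ is exactly an SDP. We do not claim this for $\sum_ts_t$.

### 3.2 A design for all references

**Theorem 3.2.** *If $n\ge n(N)$, every instance of (T-MOPUL) has a feasible solution with*

$$
\sum_{t=1}^Ns_t\le N\,E(\beta,\delta)+O(\log(N+1)),
$$

*where the constant depends only on $\beta$ and $\delta$. If $r_N=0$, this solution can be chosen with $x_N=0$.*

*Proof.* Let $(c,h)$ be the point of $\mathcal C(\beta,\delta)$ nearest to $(1,0)$, and let $g=\sqrt{c^2+h^2}$. Symmetry gives $c\ge0$. Since projection is nonexpansive and fixes the origin, $g\le1$. If $c=0$, then $E=1$, and $A=0$, $U=0$ suffice.

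Suppose $c>0$. We have $g=\beta h+\delta$. Indeed, this is forced by $\delta\le1$ if $(c,h)=(1,0)$, and otherwise a strict inequality would allow a move toward $(1,0)$. With $\nu=h/g\in[0,1)$, it follows that

$$
c^2/(1-\nu^2)=g^2,\qquad(1-\beta\nu)g=\delta.
$$

Let $\tau=O(\log(N+1))$ be the least positive integer with $\nu^\tau\le1/N$. Put $\tilde r_0=r_0/c$, put $\tilde r_t=r_t$ for $\tau\le t\le N$, and put $\tilde r_t=0$ otherwise. In $(\mathbb R^n)^{N+1}$, whose first block is the original space, define

$$
\tilde x_t=c\,(\tilde r_t,\nu\tilde r_{t+1},\dots,\nu^N\tilde r_{t+N}),\qquad \tilde A(w_0,\dots,w_N)=\beta(w_1,\dots,w_N,0).
$$

For $t\ge1$ we have $\|\tilde x_t\|\le g$ and $\tilde A\tilde x_{t-1}=\beta\nu\tilde x_t$. The required control $(1-\beta\nu)\tilde x_t$ thus has norm at most $\delta$. For $t\ge\tau$,

$$
\|\tilde x_t-r_t\|^2\le(1-c)^2+\frac{c^2\nu^2}{1-\nu^2}=(1-c)^2+h^2=E^2.
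$$

Each earlier error is at most 2.

It remains to correct the initial state. We have $\tilde x_0=r_0+w$ with $w\perp r_0$ and $\|w\|\le1/N$. Let $\Omega$ be the plane rotation, multiplied by $1/\|\tilde x_0\|\le1$, that maps $\tilde x_0$ to $r_0$. Then $\|\Omega-I\|\le1/N$. The trajectory $\Omega\tilde x_t$ is feasible with the matrix $\Omega\tilde A\Omega^{-1}$, and its cumulative error is at most $NE+2\tau+1$. Its last error is zero if $r_N=0$. Theorem 3.1 transfers these errors to $\mathbb R^n$. ∎

**Remark 3.2.** If $\delta>0$ and $r_0,\dots,r_N\in\mathbb R^d$, a fixed number of states comes arbitrarily close to this bound. Use the shift $\tilde A$ on $K+1$ blocks of size $d$, put $r_t=0$ for $t>N$, and set

$$
x_t=\frac{\delta\,(1-(\beta\nu)^t)}{\delta+\nu^K}\;c\,(r_t,\nu r_{t+1},\dots,\nu^Kr_{t+K}),\qquad t\ge1.
$$

The same calculation gives controls of norm at most $\delta$ and errors $s_t\le E+(\beta\nu)^t+\nu^K/\delta$, where $\beta\nu<1$. Here the matrix depends on neither the references nor the horizon.

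### 3.3 A lower bound for nonlinear systems

**Theorem 3.3.** *For every $\eta>0$ there are an integer $d$, a constant $N_0$ and a periodic sequence $r_t\in\{\pm e_1,\dots,\pm e_d\}$ with the following property. Let $F$ be a $\beta$-Lipschitz map of a real Hilbert space containing $\mathbb R^d$ into itself. Every sequence with $\|x_t-F(x_{t-1})\|\le\delta$ for all $t\ge1$ satisfies*

$$
\sum_{t=1}^Ns_t\ge(E(\beta,\delta)-\eta)N-N_0\qquad\text{for all }N.
$$

*Proof.* Fix an integer $K\ge2$ and $\theta\in(0,1)$. Put

$$
M=K+1,\qquad L=(\beta+1)(M+1),\qquad P=(1+2M/\theta)^2,
$$

and take $d\ge KP^KL^2/\theta^3$. Let $(r_t)$ be a de Bruijn sequence [9] of order $K$ over the letters $\pm e_1,\dots,\pm e_d$. It has period $(2d)^K$, and each word of length $K$ occurs once per period.

We associate finite sets with words. Put $\mathcal Z(\emptyset)=\{0\}$. For each $z\in\mathcal Z(\sigma_1,\dots,\sigma_{j-1})$, fix a $\theta$-net with at most $P$ points of the ball of radius $M$ in $\operatorname{span}\{F(z),\sigma_j\}$. Let $\mathcal Z(\sigma_1,\dots,\sigma_j)$ be the union of these nets. It has at most $P^j$ points.

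Call a word $(\sigma_1,\dots,\sigma_K)$ *good* if

$$
|\langle F(z),\sigma_j\rangle|\le\theta\|F(z)\|/L\qquad\text{for all }j\le K,\ z\in\mathcal Z(\sigma_1,\dots,\sigma_{j-1}).
$$

By Bessel's inequality, a given $z$ violates this for a fraction at most $L^2/(\theta^2d)$ of the letters $\sigma_j$. Hence a fraction at least $1-\theta$ of the words is good.

Put $\delta'=\delta+(\beta+1)\theta+2\beta/K$. We claim that if $s_t\le1$ and the word $\sigma_j=r_{t+j}$, $1\le j\le K$, is good, then

$$
\sum_{j=1}^Ks_{t+j}\ge K\,E(\beta,\delta').\tag{1}
$$

We may assume that each summand is at most $K$, so that $\|x_{t+j}\|\le M$. Start with $z_0=0$ and $h_0=\|x_t\|\le2$. Given $z_{j-1}$, define

$$
f_j=F(z_{j-1}),\qquad c_j=\langle x_{t+j},\sigma_j\rangle,\qquad h_j=\operatorname{dist}(x_{t+j},\operatorname{span}\{f_j,\sigma_j\})\le M.
$$

Choose $z_j\in\mathcal Z(\sigma_1,\dots,\sigma_j)$ within $\theta$ of the projection of $x_{t+j}$ onto this span. Then $\|x_{t+j}-z_j\|\le h_j+\theta$, which also holds for $j=0$. The Lipschitz property gives

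$$
\|x_{t+j}-f_j\|\le\beta(h_{j-1}+\theta)+\delta.
$$

In particular $\|f_j\|\le L$, and so $|\langle f_j,\sigma_j\rangle|\le\theta$. Now take the components of $x_{t+j}-\sigma_j$ and $x_{t+j}-f_j$ along $\sigma_j$ and orthogonal to the span. This yields

$$
s_{t+j}\ge\sqrt{(1-c_j)^2+h_j^2},\qquad\sqrt{c_j^2+h_j^2}\le\beta h_{j-1}+\delta+(\beta+1)\theta.
$$

By convexity and $h_0\le2$, the second inequality places the average of the points $(c_j,h_j)$ in $\mathcal C(\beta,\delta')$. Averaging the first inequality then proves (1).

Finally, scan the stages from $t=1$:

- If $s_t>1$, count this stage and move to $t+1$.
- If $s_t\le1$, $t+K\le N$ and the next $K$ letters form a good word, apply (1) and move to $t+K+1$.
- Otherwise discard the stage and move to $t+1$.

At most $\theta N+(2d)^K+K$ stages are discarded. The others have average error at least $\frac K{K+1}E(\beta,\delta')$. The result follows from right-continuity of $E$ by taking $K$ large and $\theta$ small. ∎

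**Theorem 3.4.** *For every $\alpha\in(0,\infty]$,*

$$
E(\beta,\delta)\le\liminf W_{n,N}(\beta,\delta)\le\limsup W_{n,N}(\beta,\delta)\le1-(1-E(\beta,\delta))\min\{\alpha,1\}.
$$

*In particular, $W_{n,N}(\beta,\delta)\to E(\beta,\delta)$ whenever $\alpha\ge1$.*

*Proof.* The lower bound is Theorem 3.3 with $F(x)=Ax$. For the upper bound, let $N'\le N$ be maximal with $n(N')\le n$, so that $N'/N\to\min\{\alpha,1\}$. Apply Theorem 3.2 on the horizon $N'$ with $r_{N'}$ replaced by 0, and use zero controls afterward. The state is zero from stage $N'$ onward, and each of these stages costs at most 1. ∎

**Remark 3.3.** The approximation (AMOPUL1) of [1], which minimizes $\sum_t\|Ar_{t-1}+u_{t-1}-r_t\|$, obtains none of this gain on the references of Theorem 3.3. Let $\delta<1$, and let $N$ be a multiple of the period. Every letter $\sigma$ is followed equally often by each letter $\sigma'$, and

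$$
\sum_{\sigma'}(\|\sigma'-A\sigma\|-\delta)_+\ge2d(1-\delta).
$$

Equality requires $A\sigma$ to lie on every segment $[-e_i,e_i]$, that is, $A\sigma=0$. Every optimal solution of (AMOPUL1) therefore generates $x_t=\delta r_t$. Its error per stage is $1-\delta$, however large $\beta$ is.

## 4 Tracking with fewer states than stages

In this section $\delta=0$, $\beta>1$, $\rho:=1/\beta$ and $0<\alpha<1$. The upper bound of Theorem 3.4 comes from tracking about $n$ references and abandoning the others. For large $\beta$, this is optimal.

**Theorem 4.1.**

(a) *If $\beta\ge6$, then $W_{n,N}(\beta,0)\to1-(1-1/\beta)\alpha$.*

(b) *For every $\beta>1$,*

$$
\liminf W_{n,N}(\beta,0)\ge\frac1\beta+\frac{(1-\beta^{-2})^2(1-\alpha)^2}{4(\beta^2+5)}.
$$

We first select references that behave like white noise for all matrices $A$ simultaneously. We then construct a dual certificate for each $A$.

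### 4.1 Choice of references

For a monic real polynomial $p$ of degree $n$, let $V_p\subseteq\mathbb R^N$ be the $n$-dimensional space of solutions of the linear recurrence with characteristic polynomial $p$. For $J\subseteq\{1,\dots,N\}$, let $Q_{p,J}$ be the orthogonal projector onto $(V_p+\operatorname{span}\{e_t\mid t\in J\})^\perp$. Let $S$ be the cyclic shift $Se_t=e_{t+1}$. Denote by $\mathcal H$ the set of all powers of $S$ and all matrices $\operatorname{diag}(\kappa)Q_{p,J}$ with $\kappa\in[0,2]^N$.

We use two published results, in which $c_1,c_2>0$ are absolute constants.

- *Sign patterns* [10, 11]. A list of $k\ge n$ real polynomials of degree at most $\ell$ in $n$ variables takes at most $(c_1\ell k/n)^n$ sign patterns in $\{-,0,+\}^k$.
- *Hanson–Wright inequality* [12]. For a vector $\xi$ of independent uniform signs and a square matrix $Z$,
$$
\mathbb P(|\xi^{\mathrm T}Z\xi-\operatorname{tr}Z|>\lambda)\le2\exp\big(-c_2\min\{\lambda^2/\|Z\|_F^2,\ \lambda/\|Z\|\}\big).
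$$

**Lemma 4.1.** *Let $d=\lceil\log^2N\rceil$. For large $N$, there is $R=(r_1,\dots,r_N)\in\{\pm d^{-1/2}\}^{d\times N}$ such that*

$$
\sum_{t=1}^N\left|\langle GRHe_t,RH'e_t\rangle-\frac{\operatorname{tr}G}d\langle He_t,H'e_t\rangle\right|=O\!\left(\frac N{\sqrt{\log N}}\right)
$$

*uniformly over $H,H'\in\mathcal H$ and $G\in\mathbb R^{d\times d}$ with $\|G\|\le1$.*

*Proof.* We first construct a net of $\mathcal H$. The basis of $V_p$ with unit initial conditions has entries that are polynomials of degree at most $N$ in the coefficients of $p$. Fix $J$ and a subset of this basis, for which there are at most $4^N$ choices. Consider those $p$ for which the subset, together with the $e_t$, $t\in J$, is a basis of the sum space.

By Cramer's rule, the entries of $Q_{p,J}$ are $f_{st}(p)/f(p)$, with polynomials of degree at most $2N^2$ and $f(p)>0$. The signs of the $O(N^4)$ polynomials $f_{st}-\gamma f$, where $\gamma\in N^{-2}\mathbb Z\cap[-1,1]$, determine $Q_{p,J}$ within $1/N$ in norm. The sign pattern bound, together with a grid for $\kappa$, gives an $O(1/N)$-net of $\mathcal H$ of size $e^{O(N\log N)}$. The matrices $G$ have a $1/N$-net of size at most $(3N)^{d^2}$.

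Choose the entries of $R$ independently and uniformly. For fixed $G,H,H'$ and $\sigma\in\{\pm1\}^N$, the sum $\sum_t\sigma_t\langle GRHe_t,RH'e_t\rangle$ is a quadratic form in $dN$ signs with matrix $d^{-1}(H'\operatorname{diag}(\sigma)H^{\mathrm T})\otimes G$. This matrix has norm at most $4/d$ and squared Frobenius norm at most $16N/d$. Its trace is $d^{-1}\operatorname{tr}G\sum_t\sigma_t\langle He_t,H'e_t\rangle$.

Take $\lambda$ to be a large constant times $N/\sqrt{\log N}$. The Hanson–Wright inequality then permits a union bound over all $\sigma$ and all net points. Since $\|R\|_F^2=N$, passing to arbitrary $G,H,H'$ changes the sum by $O(1)$. ∎

### 4.2 Dual certificates

Fix these references, any unit vector $r_0$, and an optimal $A$. Comparison with $A=0$ gives $\sum_ts_t\le N$.

We first isolate the large errors. We have $\sum_{i\ge1}2^i\,|\{t\mid s_t>2^i\}|\le2N$. Hence some $M=2^i\le(\log N)^{1/4}$ satisfies $M|J|=o(N)$, where $J:=\{t\mid s_t>M\}$. Put $\Delta=|J|+N/\sqrt{\log N}$, so that $M\Delta=o(N)$.

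Write $f_t\approx g_t$ if $\sum_t|f_t-g_t|=O(\Delta)$, and $f_t\lesssim g_t$ if $\sum_t(f_t-g_t)_+=O(\Delta)$. Constants may depend on $\alpha$, $\beta$ and a fixed integer $K\ge1$.

Let $p$ be the characteristic polynomial of $A$, let $Q=Q_{p,J}$, and let $m_t=Q_{tt}\in[0,1]$.

**Lemma 4.2.** *We have $\sum_tQ_{st}x_t=0$ for every $s$, and $Qe_t=0$ for $t\in J$. Moreover,*

$$
\sum_tm_t\ge N-n-|J|,\qquad\sum_sQ_{st}^2=m_t,\qquad|Q_{st}|\le\frac{m_s+m_t}2,
$$

*and $m_{t+k}\approx m_t$ for each fixed $k$, with indices taken cyclically.*

*Proof.* By the Cayley–Hamilton theorem, the rows of $(x_1,\dots,x_N)$ lie in $V_p$. All assertions except the last now follow because $Q$ is the stated orthogonal projector.

For $v\in V_p$, the vector $S^{-1}v$ agrees with a member of $V_p$ outside its last coordinate. Thus $V=\ker Q$ satisfies $\dim(V+S^{-1}V)\le\dim V+|J|+1$. The matrix $S^{-1}QS-Q$ consequently has rank at most $2(|J|+1)$ and norm at most 1. Its diagonal entries are $m_{t+1}-m_t$. Their absolute sum is at most the nuclear norm, which is at most $2(|J|+1)$. ∎

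For an $n\times n$ matrix $G$, put $\operatorname{tr}_dG=d^{-1}\sum_{i\le d}G_{ii}$ and $|G|^2=\operatorname{tr}_d(G^{\mathrm T}G)\le\|G\|^2$.

**Lemma 4.3.** *Let $y_t=\sum_j\gamma_{jt}G_jRH_je_t$, where the number of terms, the scalars $\gamma_{jt}$ and the norms of the $n\times n$ matrices $G_j$ are $O(1)$, and $H_j\in\mathcal H$. Write $y_t=\sum_sY_{st}r_s$ with $Y_{st}=\sum_j\gamma_{jt}(H_j)_{st}G_j$. Suppose that*

$$
y_t=0\ \ (t\in J),\qquad\sum_t\langle y_t,x_t\rangle=0,\qquad\sum_s|Y_{st}|^2\lesssim1.
$$

*Then $\sum_ts_t\ge\sum_t\operatorname{tr}_dY_{tt}-o(N)$.*

*Proof.* Apply Lemma 4.1 to the leading $d\times d$ blocks of $G_i^{\mathrm T}G_j$ and of $G_j$. It gives $\|y_t\|^2\approx\sum_s|Y_{st}|^2$ and $\langle y_t,r_t\rangle\approx\operatorname{tr}_dY_{tt}$. Furthermore,

$$
\sum_t\langle y_t,r_t\rangle=\sum_{t\notin J}\langle y_t,r_t-x_t\rangle\le\sum_ts_t+M\sum_t(\|y_t\|^2-1)_+\le\sum_ts_t+O(M\Delta).\qquad∎
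$$

Both certificates contain a common part, which expresses the norm bound on $A$. Put $T=\rho A^{\mathrm T}$, so that $\|T\|\le1$, and define

$$
b_k=(1-\rho^2)\rho^{k-1}\quad(1\le k\le K),\qquad b_0=\sum_{k=1}^Kb_k\rho^k=\rho(1-\rho^{2K}).
$$

Then $\sum_{k\ge1}b_k\le1+\rho$ and $\sum_{k\ge1}b_k^2\le1-\rho^2$.

Call $s$ *regular* if $K<s<N$ and none of $s-K,\dots,s+1$ belongs to $J$. Only $O(\Delta)$ stages are irregular. Let $\chi_s$ be the indicator of regularity. Given a function $a:[0,1]\to[0,1]$ with Lipschitz constant $O(1)$, put $a_s=a(m_s)$ for regular $s$ and $a_s=0$ otherwise. Lemma 4.2 gives $a_{t+k}\approx a(m_t)$ for $0\le k\le K$. Define

$$
y_t^0=b_0a_tr_t-\sum_{k=1}^Kb_ka_{t+k}T^kr_{t+k}.
$$

This vector vanishes for $t\in J$. Since $\langle T^kr_s,x_{s-k}\rangle=\rho^k\langle r_s,x_s\rangle$, we also have $\sum_t\langle y_t^0,x_t\rangle=0$.

### 4.3 Two cases

*Proof of Theorem 4.1(a).* The upper bound is contained in Theorem 3.4. For the lower bound, put $\bar\kappa=\sqrt{2(1-\rho)}\in(1,2)$ and

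$$
\varphi(m)=\rho+(1-\rho)m,\qquad\kappa(m)=\min\{\bar\kappa,\varphi(m)/m\},\qquad a(m)=\frac{(\varphi(m)-\bar\kappa m)_+}\rho,
$$

with $\kappa(0)=\bar\kappa$. Thus $\rho a(m)+m\kappa(m)=\varphi(m)$. Take

$$
y_t=y_t^0+\sum_s\kappa(m_s)Q_{st}r_s.
$$

The first two conditions of Lemma 4.3 follow from Lemma 4.2. For the third, write $m=m_t$ and $a=a(m_t)$. Then

$$
\begin{aligned}
\sum_s|Y_{st}|^2&\le\varphi(m)^2+\bar\kappa^2m(1-m)+\sum_{k=1}^K\big(b_k^2a_{t+k}^2+2\bar\kappa b_ka_{t+k}|Q_{t+k,t}|\big)\\
&\lesssim\varphi(m)^2+\bar\kappa^2m(1-m)+(1-\rho^2)a^2+2(1+\rho)\bar\kappa am\\
&=1-(1-\rho^2)\left[(1-m)^2-a^2-\frac{2\bar\kappa am}{1-\rho}\right].
\end{aligned}
$$

The bracket is nonnegative if $a=0$. Suppose $a>0$. For $\rho\le1/6$ we have $8\rho^2-7\rho+1\ge0$, which gives $\bar\kappa(1-2\rho)\ge1-\rho$. Therefore

$$
a=1-m-\frac{(\bar\kappa-1)m}\rho\le1-m-\frac{\bar\kappa m}{1-\rho},
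$$

and the bracket is again nonnegative.

Finally, $\operatorname{tr}_dY_{tt}=b_0a_t+\kappa(m_t)m_t\ge\varphi(m_t)-\rho^{2K}$ for regular $t$, and it is nonnegative for all $t$. Lemmas 4.2 and 4.3 yield

$$
v^*(r)\ge N-(1-\rho)n-\rho^{2K}N-o(N).
$$

Let $N\to\infty$ and then $K\to\infty$. ∎

*Proof of Theorem 4.1(b).* Put

$$
D=I-TT^{\mathrm T},\qquad\Lambda=\beta^2+5,\qquad\eta=\frac{(1-\rho^2)(1-\alpha)}{2\Lambda}.
$$

The matrix $G(m)=\beta TT^{\mathrm T}+mD$ satisfies $mI\preceq G(m)\preceq\beta I$. Hence $g(m):=\operatorname{tr}_dG(m)\in[m,\beta]$. Take $a(m)=1-\rho\eta g(m)-\Lambda\eta^2\in[0,1]$ and

$$
y_t=y_t^0+\eta\left(\chi_t\beta TT^{\mathrm T}r_t-\chi_{t-1}T^{\mathrm T}r_{t-1}+DRQe_t\right).
$$

The first two conditions of Lemma 4.3 follow from Lemma 4.2 and the identity $\langle\beta TT^{\mathrm T}r_s,x_s\rangle=\langle T^{\mathrm T}r_s,x_{s+1}\rangle$.

For regular $t$, write $a=a(m_t)$ and $g=g(m_t)$. Since $Y_{tt}=b_0aI+\eta G(m_t)$,

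$$
|Y_{tt}|^2\le\rho^2a^2+2\rho\eta ag+\eta^2\beta^2,\qquad|Y_{t-1,t}|^2\le4\eta^2.
$$

The block row $(T,\ D^{1/2})$ has norm 1. For $1\le k\le K$ with $t+k\le N$, this gives

$$
|Y_{t+k,t}|^2\le\|\eta Q_{t+k,t}D-b_ka_{t+k}T^k\|^2\le\eta^2Q_{t+k,t}^2+b_k^2a_{t+k}^2.
$$

All remaining coefficients satisfy $|Y_{st}|^2\le\eta^2Q_{st}^2$. Irregular stages contribute $O(\Delta)$ in total. Thus

$$
\sum_s|Y_{st}|^2\lesssim a^2+2\rho\eta ag+\Lambda\eta^2\le(1-\Lambda\eta^2)^2+\Lambda\eta^2\le1.
$$

For regular $t$, we also have

$$
\operatorname{tr}_dY_{tt}=b_0a+\eta g\ge\rho+(1-\rho^2)\eta m_t-\Lambda\eta^2-\rho^{2K}.
$$

Lemmas 4.2 and 4.3 give $v^*(r)/N\ge\rho+\Lambda\eta^2-\rho^{2K}-o(1)$. Letting $N\to\infty$ and then $K\to\infty$ proves the claim. ∎

## 5 Concluding remarks

With asymptotically one state per stage, the worst-case optimal error of (T-MOPUL) is $E(\beta,\delta)$ per stage, and Lipschitz nonlinear dynamics cannot lower it. Without controls, guaranteeing a mean error $\omega\in(0,1)$ over long horizons requires a norm of at least $1/\omega$, and this norm is asymptotically sufficient. When $\beta\ge6$, each additional state, up to $N$ states, reduces the worst-case cumulative error by $1-1/\beta$ to leading order.

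For $\alpha<1$, we have not determined the limit in general when $\delta>0$, or when $\delta=0$ and $1<\beta<6$. The constant 6 comes from our certificate and is not claimed to be optimal. Another possible extension is to restrict the controls to a prescribed subspace.
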